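# Continuous spectra of convolution operators on an interval, and Karhunen-Loève spectra of mean-centered stationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider bounded self-adjoint operators on $L^2[0,1]$ with kernel $k(s-t)$, where $k$ is a complex distribution. We prove that their continuous spectrum is always simple, and that every simple continuous spectral type occurs. In particular, a bounded self-adjoint operator without eigenvalues is unitarily equivalent to such an operator if and only if it has a cyclic vector. When eigenvalues are present, we solve the inverse spectral problem up to their multiplicities. We also show that interlacing is the only relation between the Karhunen-Loève eigenvalues of a complex stationary Gaussian process and those of its mean-centered version. For real kernels and real processes, the existence results hold for the part which is symmetric about $t=\frac12$.

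## 1. Introduction and results

### 1.1. KL spectra of mean-centered stationary processes

Gaussian processes are assumed to be centered, and either real or circular complex. Let $\zeta$ be such a process on $[0,1]^d$, with $E\int|\zeta|^2<\infty$. Its covariance operator $T_\zeta$ has kernel $E(\zeta(s)\overline{\zeta(t)})$. The positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $T_\zeta$, completed by zeros if necessary, are the Karhunen-Loève [KL] eigenvalues of $\zeta$. We have

$$\zeta\stackrel{\rm law}{=}\sum_{j\ge1}\omega_j\sqrt{\lambda_j}\,v_j,\tag{1.1}$$

with orthonormal eigenfunctions $v_j$ and independent standard normal variables $\omega_j$.

Write $\mathbf 1$ for the constant function, and $\Sigma f=f-\int f$ for mean-centering. Since $\Sigma$ is the orthogonal projection onto $\mathbf 1^\perp$, the KL eigenvalues $\kappa_j$ of $\Sigma\zeta$ satisfy

$$\lambda_1\ge\kappa_1\ge\lambda_2\ge\kappa_2\ge\cdots\ge0,\qquad\sum_j\lambda_j<\infty.\tag{1.2}$$

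Deheuvels [3] computed the $\kappa_j$ for the Wiener process under a power change of time, and found the KL eigenvalues of a weighted Brownian bridge. He also noted that the KL eigenvalues and the law of the $L^2$ norm determine each other. We start from the converse question of which effects mean-centering can have on a spectrum. It turns out that stationary processes already produce all of them.

We call a function on $[0,1]$ *even* or *odd* according to its parity under $t\mapsto1-t$, and we set $X_{\rm ev}(t)=\frac12\{X(t)+X(1-t)\}$.

**Theorem 1.1.** *Let $\{\lambda_j\}$ and $\{\kappa_j\}$ be any sequences satisfying (1.2).*

*(i) There is a mean-square continuous, complex stationary Gaussian process $X$ on $\mathbb R$ such that, on $[0,1]$, the KL eigenvalues of $X$ are the $\lambda_j$ and those of $\Sigma X$ are the $\kappa_j$.*

*(ii) There is a mean-square continuous, real stationary Gaussian process $X$ on $\mathbb R$ such that the same holds for $X_{\rm ev}$ and $\Sigma X_{\rm ev}$.*

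**Corollary 1.1.** *For each complex $\zeta$ as above, there is a complex stationary Gaussian process $X$ with*

$$\Big(\int_0^1X,\ \int_0^1|X|^2\Big)\stackrel{\rm law}{=}\Big(\int_{[0,1]^d}\zeta,\ \int_{[0,1]^d}|\zeta|^2\Big).\tag{1.3}$$

*For real $\zeta$, the identity holds with $X$ replaced by the even part of a real stationary Gaussian process.*

**Remark 1.1.** The restriction to the even part in (ii) is necessary. For real stationary $X$, the even and odd parts are independent, and $\Sigma$ leaves the odd part unchanged. Hence $X$ and $\Sigma X$ share a positive eigenvalue, unless $X$ is constant in time.

Theorem 1.1 is the trace-class case of a construction which also produces continuous spectra. Our main results concern these spectra, and are stated in Sections 1.2 and 1.3. Section 1.4 discusses earlier work, and Section 2 contains the proofs.

### 1.2. The spectral measure of the constant function

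Hilbert spaces are complex and separable, and inner products are linear in the first argument. A bounded operator $T$ on $L^2[0,1]$ is a *convolution operator* if its Schwartz kernel on $(0,1)^2$ is $k(s-t)$, for a distribution $k$ on $(-1,1)$. Equivalently, the kernel is annihilated by $\partial_s+\partial_t$, that is,

$$\langle Tf',g\rangle+\langle Tf,g'\rangle=0\quad\text{for all }f,g\in C_c^\infty(0,1).\tag{1.4}$$

Let $\mathcal K$ be the class of self-adjoint convolution operators. Those with real $k$ preserve parity, and we denote by $\mathcal K_{\rm ev}$ the class of their restrictions to the even subspace $L^2_{\rm ev}$. For $T$ in either class, define a probability measure $\mu_T$ by

$$\int\varphi\,d\mu_T=\langle\varphi(T)\mathbf 1,\mathbf 1\rangle.\tag{1.5}$$

We write $M_\mu$ for multiplication by $x$ in $L^2(\mu)$, $\sigma(T)$ for the spectrum, and $\cong$ for unitary equivalence.

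**Theorem 1.2.** *Let $\mu$ be a compactly supported probability measure on $\mathbb R$. Each of the classes $\mathcal K$ and $\mathcal K_{\rm ev}$ contains an operator $T$ with the following properties.*

*(i) We have $\mu_T=\mu$ and $\sigma(T)=\operatorname{supp}\mu$.*

*(ii) Suppose that $\operatorname{supp}\mu$ has at least two accumulation points, and let $a<b$ be the smallest and the largest. Then*

$$T\cong M_\mu\oplus aI_a\oplus bI_b,\tag{1.6}$$

*where the first summand acts on the cyclic subspace generated by $\mathbf 1$, and $I_a,I_b$ are the identity operators of two, possibly trivial, spaces.*

*(iii) In (1.6), the summand attached to $c\in\{a,b\}$ is absent whenever*

$$\mu(\{c\})=0\quad\text{and}\quad\int\frac{\mu(dx)}{(x-c)^2}=\infty.\tag{1.7}$$

**Remark 1.2.** A nonnegative $T\in\mathcal K$ is the covariance operator of a generalized stationary Gaussian process on $(0,1)$. When $T$ has no eigenvalues, the series (1.1) gives way to a stochastic integral over the spectrum. For example, the Cantor measure satisfies (1.7) at $0$ and $1$. There is thus a generalized stationary process whose covariance operator is unitarily equivalent to multiplication by $x$ in the $L^2$ space of that measure.

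### 1.3. The inverse spectral problem

The *continuous part* $A_c$ of a self-adjoint operator $A$ is its restriction to the orthogonal complement of its eigenvectors. We say that $A_c$ is *simple* if it has a cyclic vector, or acts on the trivial space.

**Theorem 1.3.** *The continuous part of every operator in $\mathcal K$, or in $\mathcal K_{\rm ev}$, is simple.*

Our next theorem shows that there is no other restriction on the continuous part.

**Theorem 1.4.** *Let $A$ be a bounded self-adjoint operator on an infinite-dimensional Hilbert space. The following are equivalent.*

*(a) $A_c$ is simple.*

*(b) Some $T\in\mathcal K$ has the same set of eigenvalues as $A$, and satisfies $T_c\cong A_c$.*

*(c) Some $T\in\mathcal K_{\rm ev}$ has these two properties.*

*Under (a), one can take $T\cong A$ in (b) and (c) if all eigenvalues of $A$ are simple, and neither the minimum nor the maximum of its essential spectrum is an eigenvalue. One can also take $T\cong A$ if $A$ has pure point spectrum.*

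**Corollary 1.2.** *A bounded self-adjoint operator without eigenvalues is unitarily equivalent to a convolution operator on $L^2[0,1]$, with complex kernel, if and only if it has a cyclic vector.*

**Remark 1.3.** Two questions remain open. We do not determine which eigenvalue multiplicities can accompany a continuous spectrum. Also, for real kernels, we prescribe only the even part. The odd part cannot be chosen independently, since Theorem 1.3 forces the continuous spectral types of the two parts to be mutually singular.

### 1.4. Earlier work

Landau [10] proved, by a degree argument, that any $n$ real numbers are the eigenvalues of a real symmetric Toeplitz matrix. For Hankel operators, the inverse spectral problem was solved by Megretskii, Peller and Treil [12]. Two-spectra versions are due to Gérard and Grellier [6], and to Gérard and Pushnitski [7]. Our passage from finite rank to continuous spectrum by a limit of operators follows the pattern of [7].

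The operators in $\mathcal K$ are truncated Toeplitz operators on one fixed model space. Unitary equivalence when the model space may be chosen freely is studied in [2]. A classical member of $\mathcal K$ with continuous spectrum is the finite Hilbert transform, diagonalized by Koppelman and Pincus [8]. Pure point spectra are trivially realized in $\mathcal K$, by operators which are diagonal in a Fourier basis. For identities in law related to those of [3], see [4].

We borrow two further ideas. The first is that an operator with difference kernel commutes with integration up to rank two, as in Sakhnovich [14]. The second is that a maximizer of $\operatorname{Tr}(RT)$ over a unitary orbit commutes with $R$ (see, e.g., Brockett [1]). Our construction joins them: we maximize only over unitaries which preserve the mean. The Euler equation then becomes the identity which characterizes difference kernels. Maximality also gives an inequality, which controls the spectrum in the limit.

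## 2. Proofs

### 2.1. Convolution operators and mean-centering

We treat two cases together. In *Case 1*, we set $\mathcal H=L^2[0,1]$ and

$$Ru(t)=\frac i2\int_0^1\operatorname{sgn}(t-s)\,u(s)\,ds.$$

This operator has the orthogonal eigenbasis $e^{i(2l-1)\pi t}$, $l\in\mathbb Z$, with eigenvalues $r_l=1/((2l-1)\pi)$.

In *Case 2*, we set $\mathcal H=L^2_{\rm ev}$, and take the covariance operator of the Brownian bridge,

$$Ru(t)=\int_0^1(s\wedge t-st)\,u(s)\,ds.$$

Its orthogonal eigenbasis is $\sin((2l-1)\pi t)$, $l\ge1$, with eigenvalues $r_l=1/((2l-1)\pi)^2$.

In both cases $R$ is compact and self-adjoint. Its eigenvalues are distinct and its eigenfunctions have nonzero mean, so that $\mathbf 1$ is cyclic for $R$. Differentiating $Ru$ once or twice shows that

$$Ru\in\mathbb C\mathbf 1\ \Longrightarrow\ u=0.\tag{2.1}$$

Equivalently, $R(\mathbf 1^\perp)$ is dense in $\mathcal H$. Let $\mathcal T$ be the set of bounded self-adjoint operators $T$ on $\mathcal H$ such that

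$$\Sigma(RT-TR)\Sigma=0.\tag{2.2}$$

We need the following fact about Sobolev spaces on $(0,1)$ (see [11], Ch. 1, Sections 11 and 12).

**Fact 2.1.** *We have $[H_0^2,L^2]_{1/2}=H_0^1$ and $[L^2,H^{-2}]_{1/2}=H^{-1}$. Thus a linear map which is bounded from $H^2_0$ to $L^2$, and from $L^2$ to $H^{-2}$, is bounded from $H_0^1$ to $H^{-1}$.*

**Lemma 2.1.** *In Case 1, $\mathcal T=\mathcal K$. In Case 2, $\mathcal T=\mathcal K_{\rm ev}$. More precisely, each $T\in\mathcal T$ then extends to a self-adjoint convolution operator $\widetilde T$ with real kernel, such that*

$$\langle\widetilde Tf',g'\rangle=-\langle Tf'',g\rangle\quad\text{for all even }f,g\in H_0^2.\tag{2.3}$$

*Proof.* In Case 1, the vectors $u\perp\mathbf 1$ are the derivatives $f'$ of functions $f\in H_0^1$, and $Rf'=if$. Therefore

$$\langle(RT-TR)f',g'\rangle=-i\{\langle Tf',g\rangle+\langle Tf,g'\rangle\},$$

and (2.2) is equivalent to (1.4).

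In Case 2, the vectors $u\perp\mathbf 1$ are the functions $-f''$ with $f\in H_0^2$ even, and $Ru=f$. Hence (2.2) reads

$$\langle Tf'',g\rangle=\langle Tf,g''\rangle\quad\text{for all even }f,g\in H_0^2.\tag{2.4}$$

Two applications of (1.4) give $\mathcal K_{\rm ev}\subset\mathcal T$.

Conversely, let $T\in\mathcal T$, and extend it for a moment by zero on odd functions. Then (2.4) holds for all $f,g\in H_0^2$, so Fact 2.1 applies to $f\mapsto Tf''$. It gives $|\langle Tf'',g\rangle|\le C\|f'\|\|g'\|$. The derivatives of even functions in $H_0^2$ are dense in the odd subspace. Thus (2.3) defines a bounded self-adjoint operator on that subspace, and we let $\widetilde T$ be its direct sum with $T$.

It remains to check (1.4) for $\widetilde T$. If $f$ and $g$ have the same parity, both terms vanish. If $f$ is even and $g$ is odd, then $g=h'$ with $h\in C_c^\infty(0,1)$ even, and (1.4) follows from (2.3) and (2.4). The last case follows by self-adjointness. Finally, $\widetilde T$ is self-adjoint and preserves parity, so $k(-t)=\overline{k(t)}$ and $k(-t)=k(t)$. Hence $k$ is real. □

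### 2.2. An extremal problem and its limit

Let $E_n=\operatorname{span}\{\mathbf 1,R\mathbf 1,\dots,R^{n-1}\mathbf 1\}$, let $P_n$ be the orthogonal projection onto $E_n$, and set $R_n=P_nRP_n$. The space $E_n$ has dimension $n$, and $P_n\to I$ strongly. The set $D=\bigcup_n(E_n\cap\mathbf 1^\perp)$ is dense in $\mathbf 1^\perp$.

Throughout this section, we are given self-adjoint operators $A_n$ on $E_n$, with $\sup_n\|A_n\|<\infty$. By compactness of the unitary group, we may choose $T_n$ to maximize

$$\operatorname{Tr}(R_nS)\quad\text{over}\quad\{S=UA_nU^*:\ U\text{ unitary on }E_n,\ U\mathbf 1=\mathbf 1\}.\tag{2.5}$$

These unitaries commute with $\Sigma$. Passing from $A_n$ to $T_n$ therefore preserves the eigenvalues, the eigenvalues of the compression to $\mathbf 1^\perp$, and the spectral measure of $\mathbf 1$. We extend $T_n$ by zero on $E_n^\perp$.

**Lemma 2.2.** *We have $\Sigma(R_nT_n-T_nR_n)\Sigma=0$. Moreover, for all $v\in E_n\cap\mathbf 1^\perp$,*

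$$\|v\|^2\operatorname{Re}\langle T_nv,Rv\rangle\ge\langle T_nv,v\rangle\langle Rv,v\rangle.\tag{2.6}$$

*Proof.* The operator $Y=\Sigma(T_nR_n-R_nT_n)\Sigma$ is skew-adjoint, and the unitaries $e^{\tau Y}$ fix $\mathbf 1$. By maximality,

$$0=\frac d{d\tau}\operatorname{Tr}(R_ne^{\tau Y}T_ne^{-\tau Y})\Big|_{\tau=0}=\operatorname{Tr}\big(Y(T_nR_n-R_nT_n)\big)=-\operatorname{Tr}(Y^*Y).$$

Hence $Y=0$.

For (2.6), we may assume $\|v\|=1$. The reflection $Ux=x-2\langle x,v\rangle v$ fixes $\mathbf 1$, so

$$0\ge\operatorname{Tr}(R_nUT_nU)-\operatorname{Tr}(R_nT_n)=-4\operatorname{Re}\langle T_nv,R_nv\rangle+4\langle T_nv,v\rangle\langle R_nv,v\rangle.$$

Since $v$ and $T_nv$ lie in $E_n$, we may replace $R_n$ by $R$. □

**Lemma 2.3.** *A subsequence of $\{T_n\}$ converges strongly to some $T\in\mathcal T$. The inequality (2.6) holds for $T$ and all $v\perp\mathbf 1$. Along this subsequence, $\mu_{A_n}\to\mu_T$ weakly, and, for each open set $O\subset\mathbb R$,*

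$$\operatorname{rank}1_O(T)\le\liminf_n\ \operatorname{rank}1_O(A_n).\tag{2.7}$$

*Proof.* Take a subsequence converging in the weak operator topology to a self-adjoint $T$. Let $u\in D$. For large $n$ we have $R_nu=Ru$, and Lemma 2.2 gives

$$T_nRu=P_nRT_nu+c_n\mathbf 1,\qquad c_n=\langle(T_nR-RT_n)u,\mathbf 1\rangle.$$

The numbers $c_n$ converge to some $c$. Since $R$ is compact, the right side converges in norm to $RTu+c\mathbf 1$. Hence $T_nRu\to TRu$ in norm, and $(TR-RT)u\in\mathbb C\mathbf 1$.

The second relation gives $T\in\mathcal T$. The first gives strong convergence, because $R(D)$ is dense by (2.1). Now (2.6) passes to the limit for $v\in D$, and extends to $\mathbf 1^\perp$ by continuity.

For continuous $\varphi$, the operators $\varphi(T_n)P_n$ converge strongly to $\varphi(T)$. This proves the convergence of the spectral measures. To obtain (2.7), choose $\varphi$ positive on $O$ and zero elsewhere, and use the lower semicontinuity of the rank under strong convergence. □

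From now on, $n$ runs through this subsequence. For real $c$, set

$$q_c(u,w)=\langle(T-c)u,Rw\rangle,\qquad u,w\perp\mathbf 1.\tag{2.8}$$

By (2.2), this form is Hermitian.

**Lemma 2.4.** *The form $q_c$ is nonnegative in each of the following situations.*

*(i) The number $c$ belongs to the essential spectrum of $T$.*

*(ii) Along a further subsequence, there are unit vectors $y_n\in E_n$ such that $y_n\to0$ weakly and $\|(T_n-c)y_n\|\to0$.*

*Proof.* In situation (ii), put $S_n=T_n-c$. In situation (i), put $S_n=T-c$, and use Weyl's criterion to choose unit vectors $y_n\to0$ weakly with $\|S_ny_n\|\to0$. Replacing $y_n$ by $\Sigma y_n/\|\Sigma y_n\|$, we may assume that $y_n\perp\mathbf 1$.

Fix $w\in D$ and $\varepsilon>0$, and set $v_n=y_n+\varepsilon w$. Subtracting $c$ from the operator changes both sides of (2.6) by the same amount. So (2.6) holds for $S_n$ and $v_n$ when $n$ is large. As $n\to\infty$, we have $v_n\to\varepsilon w$ weakly and $\|v_n\|^2\to1+\varepsilon^2\|w\|^2$. Also, $Rv_n\to\varepsilon Rw$ and $S_nv_n\to\varepsilon(T-c)w$ in norm. Therefore

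$$(1+\varepsilon^2\|w\|^2)\,\varepsilon^2q_c(w,w)\ge\varepsilon^4\langle(T-c)w,w\rangle\langle Rw,w\rangle.$$

We divide by $\varepsilon^2$, let $\varepsilon\downarrow0$, and use the density of $D$. □

### 2.3. Proof of Theorem 1.2

For $T\in\mathcal T$, let $\mathcal C$ be the cyclic subspace generated by $\mathbf 1$ under $T$, and set $\mathcal G=\mathcal C^\perp$. Both spaces reduce $T$, and $\mathcal G\subset\mathbf 1^\perp$.

**Lemma 2.5.** *If $T\in\mathcal T$ and $\mu_T$ satisfies (1.7) at a real number $c$, then $c$ is not an eigenvalue of $T$.*

*Proof.* Let $N=\ker(T-c)$. The first condition in (1.7) says that $N\perp\mathbf 1$. The second implies that $\mathbf 1$ is not in the range of $T-c$. For $u\in N$, (2.2) gives

$$(T-c)Ru=(TR-RT)u\in\mathbb C\mathbf 1,$$

and so $Ru\in N$. Thus $N$ is invariant under $R$ and orthogonal to a cyclic vector of $R$. It follows that $N=\{0\}$. □

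*Proof of Theorem 1.2.* Choose $A_n$ with all eigenvalues in $\operatorname{supp}\mu$, and with $\mu_{A_n}\to\mu$ weakly. When the support is infinite, we take these eigenvalues to be distinct. This is done by approximating $\mu$ by a measure $\mu_n$ with exactly $n$ atoms in $\operatorname{supp}\mu$, and identifying $(L^2(\mu_n),1)$ with $(E_n,\mathbf 1)$.

Let $T$ be given by Lemma 2.3. Then $\mu_T=\mu$, so $\sigma(T)\supset\operatorname{supp}\mu$. The reverse inclusion follows from (2.7). In view of Lemma 2.1, this proves (i).

Assume now the hypothesis of (ii). If $\lambda$ is an isolated point of $\operatorname{supp}\mu$, then (2.7) shows that $\ker(T-\lambda)$ has dimension at most one. Since $\mu(\{\lambda\})>0$, we obtain

$$\ker(T-\lambda)\subset\mathcal C\quad\text{for each isolated }\lambda\in\operatorname{supp}\mu.\tag{2.9}$$

The points $a$ and $b$ lie in the essential spectrum of $T$. By Lemma 2.4, both $q_a$ and $q_b$ are nonnegative.

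Let $R_{\mathcal G}$ be the compression of $R$ to $\mathcal G$. By (2.2), it commutes with $T|_{\mathcal G}$. We claim that it is injective. Indeed, if $u\in\mathcal G$ and $R_{\mathcal G}u=0$, then

$$q_c(u,u)=\langle(T-c)u,R_{\mathcal G}u\rangle=0\quad\text{for }c=a,b.$$

The Cauchy-Schwarz inequality gives $q_a(u,w)=q_b(u,w)=0$ for all $w\perp\mathbf 1$. By subtraction, $(b-a)\langle u,Rw\rangle=0$ for all such $w$. Hence $u=0$, by (2.1).

Since $R_{\mathcal G}$ is compact and injective, $\mathcal G$ is the orthogonal sum of its finite-dimensional eigenspaces. Each of these is invariant under $T$. Thus $\mathcal G$ has an orthonormal basis of vectors $u$ with

$$R_{\mathcal G}u=su,\qquad Tu=\lambda u,\qquad s\ne0.$$

For such a vector, the nonnegativity of $q_a$ and $q_b$ gives

$$s(\lambda-a)\ge0\quad\text{and}\quad s(\lambda-b)\ge0.$$

Therefore $\lambda\le a$ or $\lambda\ge b$. The points of $\operatorname{supp}\mu$ outside $[a,b]$ are isolated, and are excluded by (2.9). So $\lambda\in\{a,b\}$, which proves (ii). Assertion (iii) follows from Lemma 2.5. □

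### 2.4. Proof of Theorems 1.3 and 1.4

The following consequence of Wiener's theorem is known as the RAGE theorem (see [13], Theorem XI.115).

**Fact 2.2.** *If $T$ is self-adjoint, $R$ is compact, and $g$ is orthogonal to all eigenvectors of $T$, then*

$$\lim_{r\to\infty}\frac1{2r}\int_{-r}^r\|Re^{i\tau T}g\|^2\,d\tau=0.$$

*Proof of Theorem 1.3.* Let $T$ be any element of $\mathcal T$, and put $h=(RT-TR)\mathbf 1$. By (2.2),

$$(TR-RT)u=\langle u,h\rangle\mathbf 1\quad\text{for }u\perp\mathbf 1.\tag{2.10}$$

Let $\mathcal G_c$ be the continuous subspace of $T|_{\mathcal G}$, and let $h_c$ be the projection of $h$ onto $\mathcal G_c$.

We first show that $h_c$ is cyclic in $\mathcal G_c$. Let $\mathcal F$ be the orthogonal complement, in $\mathcal G_c$, of the cyclic subspace generated by $h_c$. It reduces $T$ and is orthogonal to $\mathbf 1$ and $h$. By (2.10), the map $V=R|_{\mathcal F}:\mathcal F\to\mathcal H$ satisfies $TV=VT|_{\mathcal F}$. So $T|_{\mathcal F}$ commutes with the compact injective operator $V^*V$, and has a basis of eigenvectors. As $\mathcal F\subset\mathcal G_c$, this forces $\mathcal F=\{0\}$.

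Let $\nu$ be the spectral measure of $h_c$, and $\mu_c$ the continuous part of $\mu=\mu_T$. We have shown that $T_c\cong M_{\mu_c}\oplus M_\nu$. It remains to prove that $\mu$ and $\nu$ are mutually singular.

Let $\rho=\mu\wedge\nu$, and set

$$f_\tau=e^{i\tau T}\frac{d\rho}{d\mu}(T)\mathbf 1,\qquad g_\tau=e^{i\tau T}\frac{d\rho}{d\nu}(T)h_c,\qquad\widehat\rho(\tau)=\int e^{i\tau x}\rho(dx).$$

Then $g_\tau\in\mathcal G_c$ and $\langle f_\tau,\mathbf 1\rangle=\langle g_\tau,h\rangle=\widehat\rho(\tau)$. By (2.10),

$$\frac d{d\tau}\langle Rg_\tau,f_\tau\rangle=i\langle(RT-TR)g_\tau,f_\tau\rangle=-i|\widehat\rho(\tau)|^2.$$

Integration gives

$$\int_{-r}^r|\widehat\rho(\tau)|^2d\tau\le\|f_0\|\big(\|Rg_r\|+\|Rg_{-r}\|\big).$$

By Fact 2.2, the right side has lower limit zero as $r\to\infty$. The left side is nondecreasing in $r$, so $\widehat\rho\equiv0$ and $\rho=0$. Hence $T_c\cong M_{\mu_c+\nu}$ is simple. □

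*Proof of Theorem 1.4.* By Theorem 1.3, each of (b) and (c) implies (a).

If $A$ has pure point spectrum, assign its eigenvalues, with their multiplicities, to the eigenvectors of $R$. The resulting operator $T\cong A$ commutes with $R$, and so belongs to $\mathcal T$.

Otherwise, under (a), we have $A_c\cong M_{\mu_c}$ for a nonzero finite continuous measure $\mu_c$. Add an atom at each eigenvalue of $A$, with summable masses, and call the result $\mu_0$. Its support has extreme accumulation points $a<b$. For $c\in\{a,b\}$ and $j\ge1$, the set $B_{c,j}=\{x:0<|x-c|\le2^{-j}\}$ has positive $\mu_0$-measure. Let $\mu$ be the probability measure proportional to

$$\mu_0+\sum_{c\in\{a,b\}}\sum_{j\ge1}2^{-j}\,\frac{\mu_0(\,\cdot\cap B_{c,j})}{\mu_0(B_{c,j})}.$$

It is equivalent to $\mu_0$, and the integral in (1.7) diverges at $a$ and at $b$.

Take $T$ from Theorem 1.2. An extra summand in (1.6) can occur only at an atom of $\mu$, that is, at an eigenvalue of $A$. This proves (b) and (c).

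If the eigenvalues of $A$ are simple, then $A\cong M_\mu$, and $a,b$ are the extreme points of the essential spectrum of $A$. If neither of them is an eigenvalue, both extra summands are absent, and $T\cong A$. □

Corollary 1.2 is the special case in which $A$ has no eigenvalues.

### 2.5. Proof of Theorem 1.1 and Corollary 1.1

We use two classical results, due respectively to Fan and Pall [5] and to Krein [9].

**Fact 2.3.** *If $\lambda_1\ge\kappa_1\ge\cdots\ge\kappa_{n-1}\ge\lambda_n$, there is a Hermitian matrix with eigenvalues $\lambda_1,\dots,\lambda_n$ which has a principal submatrix of order $n-1$ with eigenvalues $\kappa_1,\dots,\kappa_{n-1}$.*

**Fact 2.4.** *Let $k$ be continuous on $(-1,1)$, and suppose that the kernel $k(s-t)$ is nonnegative definite on $(0,1)^2$. Then $k$ extends to a continuous nonnegative definite function on $\mathbb R$.*

**Lemma 2.6.** *Under (1.2), in both Case 1 and Case 2, there is a nonnegative trace-class $T\in\mathcal T$ such that the positive eigenvalues of $T$ and $\Sigma T\Sigma$, with multiplicities, are the positive $\lambda_j$ and the positive $\kappa_j$, respectively.*

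*Proof.* By Fact 2.3, we may choose $A_n$ with eigenvalues $\lambda_1,\dots,\lambda_n$, whose compression to $E_n\cap\mathbf 1^\perp$ has eigenvalues $\kappa_1,\dots,\kappa_{n-1}$. The limit $T$ of Lemma 2.3 is nonnegative, and it is compact by (2.7). It suffices to show that $T_n\to T$ in operator norm, since the ordered eigenvalues of $T_n$ and $\Sigma T_n\Sigma$ then converge.

Write $T_n=\sum_{j\le n}\lambda_j\langle\cdot,v_{n,j}\rangle v_{n,j}$, with orthonormal $v_{n,j}\in E_n$. By a diagonal argument, we may assume that $v_{n,j}\to v_j$ weakly for each $j$. Strong convergence and self-adjointness give $Tv_j=\lambda_jv_j$.

Fix $j$ with $\lambda_j>0$, and suppose that $v_{n,j}$ does not converge in norm. Along a subsequence, the vectors $v_{n,j}-P_nv_j\in E_n$ are then bounded away from zero. They tend weakly to zero, and

$$(T_n-\lambda_j)(v_{n,j}-P_nv_j)=\lambda_jP_nv_j-T_nv_j\to0.$$

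By Lemma 2.4(ii), the form $q_{\lambda_j}$ is nonnegative.

On the other hand, for $l\ge1$, choose a unit vector $w_l\perp\mathbf 1$ in the span of the eigenvectors of $R$ for $r_l$ and $r_{l+1}$. Then

$$q_{\lambda_j}(w_l,w_l)\le r_l\|Tw_l\|-\lambda_jr_{l+1}.$$

Here $\|Tw_l\|\to0$ by compactness, and $r_{l+1}/r_l\to1$. So the right side is negative for large $l$, a contradiction.

Thus $v_{n,j}\to v_j$ in norm whenever $\lambda_j>0$. Since $\lambda_j\to0$, it follows that $T_n\to T$ in operator norm. □

*Proof of Theorem 1.1.* (i) Take $T$ from Lemma 2.6 in Case 1. Its kernel $\sum_j\lambda_jv_j(s)\overline{v_j(t)}$ is square integrable and has the form $k(s-t)$. Extend the $v_j$ by zero outside $[0,1]$. For almost every $x\in(-1,1)$,

$$(1-|x|)\,k(x)=\sum_j\lambda_j\int v_j(t+x)\overline{v_j(t)}\,dt.$$

The series converges uniformly and its terms are continuous. So $k$ has a continuous version, and Fact 2.4 provides the covariance function of the required process.

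(ii) Take $T$ from Lemma 2.6 in Case 2, and let $\widetilde T$ be its extension from Lemma 2.1. We must show that $\widetilde T$ is nonnegative and of trace class.

Since $T$ is compact, $0$ is in its essential spectrum, and $q_0\ge0$ by Lemma 2.4. For even $f\in H_0^2$ and $u=-f''$, (2.3) gives

$$\langle\widetilde Tf',f'\rangle=\langle Tu,Ru\rangle=q_0(u,u)\ge0.$$

So $\widetilde T$ is nonnegative on the odd subspace, and hence on $L^2[0,1]$.

Next, take a real even $\chi\in C_c^\infty(0,1)$ equal to $1$ on $[\frac14,\frac34]$. Put $c_j(t)=\cos(2\pi jt)$ and $s_j(t)=\sin(2\pi jt)$. For $f=\chi c_j$, we have, in $L^2$,

$$\frac{f'}{2\pi j}=-\chi s_j+O(1/j),\qquad\frac{f''}{(2\pi j)^2}=-\chi c_j+O(1/j).$$

Thus (2.3), with $g=f$, and the Cauchy-Schwarz inequality give

$$\|\widetilde T^{1/2}(\chi s_j)\|\le\|T^{1/2}(\chi c_j)\|+C/j.$$

The right side is square summable, because $T$ is of trace class. Hence $\widetilde T^{1/2}\chi$ is Hilbert-Schmidt, and the compression of $\widetilde T$ to $L^2[\frac14,\frac34]$ has finite trace. By translation invariance, the compressions to $L^2[0,\frac12]$ and $L^2[\frac12,1]$ have this same trace. Their traces add up to $\operatorname{Tr}\widetilde T$, which is therefore finite.

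The argument of (i) now applies to $\widetilde T$. Taking the real part of the extension in Fact 2.4, we obtain a real stationary process $X$ with covariance operator $\widetilde T$ on $[0,1]$. The covariance operator of $X_{\rm ev}$ is $T$. □

*Proof of Corollary 1.1.* Let $\mu$ be the spectral measure of $\mathbf 1$ for $T_\zeta$. By Cramer's rule for Fredholm determinants, for small $|z|$,

$$\int\frac{\mu(dx)}{1-zx}=\frac{\det(I-z\Sigma T_\zeta\Sigma)}{\det(I-zT_\zeta)}=\prod_{j\ge1}\frac{1-z\kappa_j}{1-z\lambda_j}.$$

So the two sequences determine $\mu$. In the eigenspace of each $\lambda>0$, choose the basis in (1.1) so that one vector has mean $\mu(\{\lambda\})^{1/2}$ and the others have mean zero. The joint law of $\int\zeta$ and $\int|\zeta|^2$ is then seen to depend only on $\{\lambda_j\}$ and $\{\kappa_j\}$. Applying Theorem 1.1 to these sequences gives (1.3). □
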